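# The worst-case error of probing for the von Neumann entropy of large density matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately probing with a distance-$d$ coloring approximates the von Neumann entropy of an arbitrary real $n\times n$ density matrix, when $n$ is large compared with $d$. For $d\ge2$ and $\log n\ge Cd^2$, we construct a density matrix on which probing with the greedy coloring has error at least $c(\log n)/d$, where $c,C>0$ are absolute constants. Conversely, for $d\geq 2$, every distance-$d$ coloring with $m$ colors has error at most $5(\log m)/d$, whatever the spectrum. The worst-case error is therefore of order $(\log n)/d$ in this range. When $m\geq 2$ and $d\ge16\lceil\log m\rceil$, the upper bound improves to $O((\log m)^3/d^3)$.

## 1. Introduction

A density matrix is a symmetric positive semidefinite matrix $\rho\in\mathbb R^{n\times n}$ of unit trace. Its von Neumann entropy is $S(\rho)=\operatorname{tr}f(\rho)$, where $f(x)=-x\log x$. This quantity is used in quantum physics and in network analysis, often for matrices too large to diagonalize. Probing methods [7, 12] color the graph of $\rho$ so that nodes of the same color are at distance greater than $d$. They then replace the trace by a sum $\mathcal T_d$ of quadratic forms, one for each color.

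Frommer, Schimmel and Schweitzer [7] bounded the error of probing through the best polynomial approximation of $f$. From this, Benzi, Rinelli and Simunec [3, Corollary 3.2] obtained

$$|S(\rho)-\mathcal T_d|\le\frac{n\lambda_{\max}(\rho)}{2(d^2-1)},\qquad d\ge2,\tag{1.1}$$

with an additional geometric decay when $\rho$ is nonsingular. They found the bound pessimistic in experiments. Their algorithm therefore also offers a heuristic choice of $d$, based on an error model with algebraic factor $d^{-2}$ or $d^{-3}$ [3, Section 5.1].

The factor $n\lambda_{\max}(\rho)$ can be as large as $n$, while the entropy never exceeds $\log n$. It is natural to ask how far this factor can be reduced, and at what cost in the rate. Later work treats stochastic probing [6] and global Lanczos methods [11]. Their a priori bounds for general graphs also rest on polynomial approximation. Lower bounds for spectral sums are known in the matrix-vector model [5], but they concern the number of products and not the coloring distance. We know of no earlier answer to the question above.

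Our main result is the following. Let $\operatorname{err}(n,d)$ be the supremum of $|S(\rho)-\mathcal T_d|$ over all $n\times n$ density matrices and all their distance-$d$ colorings.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, whenever $d\ge2$ and $\log n\ge Cd^2$,*

$$c\,\frac{\log n}{d}\le\operatorname{err}(n,d)\le5\,\frac{\log n}{d}.$$

*The lower bound holds even for the greedy coloring with nodes sorted by descending degree, as used in [3].*

Thus the factor $n\lambda_{\max}$ can be replaced by $\log n$, but only by giving up one power of $d$. No bound independent of $n$ holds for all density matrices, and neither does a bound $O((\log n)/d^k)$ with $k>1$. Since $S(\rho)\le\log n$, a distance that guarantees relative accuracy $\epsilon$ for all density matrices must be at least of order $1/\epsilon$. The lower bound concerns general density matrices, and we do not claim it for graph Laplacians.

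The paper is organized as follows. Section 2 collects basic properties of the probing error. In Section 3 we prove upper bounds that depend only on $d$ and the number $m$ of colors, including a cubic bound for $d\ge16\lceil\log m\rceil$. In Section 4 we construct the matrices that give the lower bound. Section 5 lists the questions that remain.

## 2. Properties of the probing error

Let $A\in\mathbb R^{n\times n}$ be symmetric positive semidefinite. Its graph $\mathcal G(A)$ has an edge between $i\ne j$ when $A_{ij}\ne0$. A partition $V_1,\dots,V_m$ of the nodes is a *distance-$d$ coloring* if distinct nodes in the same class are at distance greater than $d$. The *greedy coloring* [3, Algorithm 1] visits the nodes in a given order. It assigns to each node the smallest color not yet used within distance $d$.

For any partition, let $v_\ell$ be the indicator vector of $V_\ell$. For a symmetric matrix $F$, put

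$$\mathcal E(F)=\operatorname{tr}F-\sum_{\ell=1}^m v_\ell^TFv_\ell=-\sum_{\ell=1}^m\ \sum_{i,j\in V_\ell,\ i\ne j}F_{ij}.\tag{2.1}$$

Then $|\mathcal E(F)|\le2n\|F\|$, where $\|\cdot\|$ denotes the Euclidean or spectral norm. The probing error is $S(A)-\mathcal T_d=\mathcal E(f(A))$.

We use the integral representation from [3], in the form

$$f(x)=\int_0^\infty\Big(1-\frac{s}{s+x}-\frac{x}{1+s}\Big)\,ds,\qquad x\ge0.\tag{2.2}$$

For a distance-$d$ coloring with $d\ge1$ we have $\mathcal E(I)=\mathcal E(A)=0$, and hence

$$\mathcal E(f(A))=-\int_0^\infty s\,\mathcal E\big((sI+A)^{-1}\big)\,ds,\qquad \mathcal E(f(\gamma A))=\gamma\,\mathcal E(f(A))\quad(\gamma>0).\tag{2.3}$$

We may therefore work with unnormalized matrices and divide by the trace at the end.

## 3. Upper bounds

Throughout this section we fix a distance-$d$ coloring with $m$ colors, where $d\ge2$, and set $r=\lfloor d/2\rfloor$. The nodes of a ball of radius $r$ have distinct colors, so such a ball contains at most $m$ nodes.

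### 3.1. A local enclosure

Write $A=B^TB$, and let $b_j$ be the columns of $B$. For a set $U$ of nodes, let $A_U$ be the principal submatrix on $U$. Let $P_U$ be the orthogonal projector onto $\operatorname{span}\{b_j:j\in U\}$, and let $A^U=B^TP_UB$ be the Nyström approximation of $A$. This matrix agrees with $A$ in the rows and columns of $U$. It is supported on $U$ and its neighbors.

For $v$ supported on $U$ and $s>0$,

$$v^T(sI+A_U)^{-1}v\le v^T(sI+A)^{-1}v\le v^T(sI+A^U)^{-1}v.\tag{3.1}$$

Indeed, the left side is the maximum of $2v^Tu-u^T(sI+A)u$ over vectors $u$ supported on $U$, and $A^U\preceq A$. The same facts show that the left side increases and the right side decreases as $U$ grows. This is an analogue on graphs of the Gauss and Gauss–Radau bounds [8].

For $i\in U$, define

$$\omega_i(U,s)=s\big[(sI+A^U)^{-1}\big]_{ii}-s\big[(sI+A_U)^{-1}\big]_{ii},\qquad \Omega_i(U)=\int_0^\infty\omega_i(U,s)\,ds.$$

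These quantities are nonnegative and decrease as $U$ grows. The matrices $X_U=\sum_{j\in U}b_jb_j^T$ and $Y_U=P_UBB^TP_U$ are positive definite on the range of $P_U$. The Woodbury identity gives

$$\omega_i(U,s)=b_i^T\big[(sI+X_U)^{-1}-(sI+Y_U)^{-1}\big]b_i.$$

Integrating, with logarithms taken on that range, we obtain

$$\Omega_i(U)=b_i^T(\log Y_U-\log X_U)\,b_i.\tag{3.2}$$

Let $N_i$ be the ball of radius $r-1$ around $i$, and write $\Omega_i=\Omega_i(N_i)$.

**Lemma 3.1.** *We have $|\mathcal E(f(A))|\le\sum_i\Omega_i$.*

*Proof.* Let $V$ be a color class with indicator vector $v$, and let $U=\bigcup_{i\in V}N_i$. The balls of radius $r$ around the nodes of $V$ are disjoint. Hence $A_U$ is block diagonal with blocks $A_{N_i}$, and $A^U=\sum_{i\in V}A^{N_i}$ is a sum of matrices with disjoint supports.

Apply (3.1) to $(v,U)$ and to each pair $(e_i,N_i)$. Both $v^T(sI+A)^{-1}v$ and $\sum_{i\in V}[(sI+A)^{-1}]_{ii}$ then lie between

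$$\sum_{i\in V}\big[(sI+A_{N_i})^{-1}\big]_{ii}\qquad\text{and}\qquad\sum_{i\in V}\big[(sI+A^{N_i})^{-1}\big]_{ii}.$$

Their difference is thus at most $\sum_{i\in V}\omega_i(N_i,s)/s$ in absolute value. Sum over the classes and use (2.3). ∎

We also need a weighted form of the standard ball-growing argument [2, 9].

**Lemma 3.2.** *Let $w_i\ge0$ be node weights, and let $R\ge0$ and $h\ge1$ be integers with $(R+1)h\le r$. There is a family of sets of nodes of positive weight, called clusters, with the following properties:*

1. *each cluster lies in a ball of radius $Rh$;*
2. *distinct clusters are at distance greater than $h$;*
3. *the clusters have total weight at least $m^{-1/(R+1)}\sum_iw_i$.*

*Proof.* Discard the nodes of weight zero, always measuring distances in the original graph. Choose a remaining node $x$ of largest weight. Let $\mathcal C_k$ be the set of remaining nodes within distance $kh$ of $x$. Then $w(\mathcal C_{R+1})\le m\,w(\mathcal C_0)$, so some $k\le R$ satisfies $w(\mathcal C_{k+1})\le m^{1/(R+1)}w(\mathcal C_k)$. Keep $\mathcal C_k$ as a cluster, discard $\mathcal C_{k+1}$, and repeat. ∎

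### 3.2. A first-order bound

**Theorem 3.3.** *For every symmetric positive semidefinite $A$ and every distance-$d$ coloring with $m$ colors, $d\ge2$,*

$$|S(A)-\mathcal T_d|\le\frac{\log m}{\lfloor(d+2)/4\rfloor}\operatorname{tr}A\le\frac{5\log m}{d}\operatorname{tr}A.$$

*Proof.* Let $R+1=\lceil r/2\rceil=\lfloor(d+2)/4\rfloor$ and $g=m^{1/(R+1)}$. Apply Lemma 3.2 with $h=1$ and

$$w_i=\max\{0,\ \Omega_i-(\log g-1)A_{ii}\}.$$

Since $2R\le r-1$, a cluster $\mathcal C$ is contained in $N_i$ for every $i\in\mathcal C$.

Klein's inequality [14] states that $\operatorname{tr}X(\log X-\log Y)\ge\operatorname{tr}(X-Y)$ for positive definite $X$ and $Y$. We use it with $X=X_{\mathcal C}$ and $Y=Y_{\mathcal C}/g$. Together with (3.2), it gives

$$\sum_{i\in\mathcal C}\Omega_i\le\operatorname{tr}X_{\mathcal C}(\log Y_{\mathcal C}-\log X_{\mathcal C})\le(\log g-1)\sum_{i\in\mathcal C}A_{ii}+\frac1g\|P_{\mathcal C}B\|_F^2.$$

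All nodes of $\mathcal C$ have positive weight, so $w(\mathcal C)\le\|P_{\mathcal C}B\|_F^2/g$.

Distinct clusters are not adjacent, so their projectors are mutually orthogonal. The clusters therefore have total weight at most $\operatorname{tr}(A)/g$, and Lemma 3.2 yields $\sum_iw_i\le\operatorname{tr}A$. Finally,

$$\sum_i\Omega_i\le\sum_iw_i+(\log g-1)\operatorname{tr}A\le(\log g)\operatorname{tr}A,$$

and Lemma 3.1 applies. ∎

The hypothesis $d\ge2$ is necessary. The Laplacian of a star with $k$ leaves, scaled to unit trace, has a distance-1 coloring with two colors. Its probing error is $\frac{k-1}{2k}\log(k+1)$.

### 3.3. A cubic bound for large distances

When $d$ is large compared with $\log m$, the clusters can be surrounded by thick disjoint layers. The next lemma measures the resulting gain.

**Lemma 3.4.** *Let $U$ be the set of nodes within distance $t\ge2$ of a set $\mathcal C$, where $t$ is an integer. Then*

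$$\sum_{i\in\mathcal C}\Omega_i(U)\le\frac{\operatorname{tr}A_U}{2t(t^2-1)}.$$

*Proof.* Let $\Lambda_k$ be the set of nodes at distance $k$ from $\mathcal C$, and write $y_k$ for the restriction of a vector $y$ to $\Lambda_k$. For $0\le k\le t$, put

$$Q_k=P_{\Lambda_0\cup\dots\cup\Lambda_k}-P_{\Lambda_0\cup\dots\cup\Lambda_{k-1}}.$$

Then $Q_kb_j=0$ unless $j\in\Lambda_k\cup\Lambda_{k+1}$. Hence there are matrices $F_k,G_k$ with

$$\zeta_k:=Q_kBy=F_ky_k+G_ky_{k+1},\qquad y^TA^Uy=\sum_{k=0}^t\|\zeta_k\|^2,\qquad\|F_k\|_F^2\le\operatorname{tr}A_{\Lambda_k}.$$

Fix $s>0$. Let $K=sI+A^U$ and $\mathcal H=\{y:(Ky)_j=0\text{ for all }j\in U\}$. This space is the $K$-orthogonal complement of the vectors supported on $U$. For a $K$-orthonormal basis $\{y^{(\nu)}\}$ of $\mathcal H$ we therefore have

$$K^{-1}=\big((sI+A_U)^{-1}\oplus0\big)+\sum_\nu y^{(\nu)}y^{(\nu)T},\qquad\sum_{i\in\mathcal C}\omega_i(U,s)=\sum_\nu s\|y_0^{(\nu)}\|^2.\tag{3.3}$$

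On $\mathcal H$, define the quadratic forms $M_k(y)=\sum_{j<k}(\|\zeta_j\|^2+s\|y_j\|^2)$. They satisfy

$$s\|y_0\|^2\le M_1(y)\le\dots\le M_{t+1}(y)\le y^TKy.$$

For $1\le k\le t$, the vector $Ky$ is orthogonal to the truncation of $y$ to $\Lambda_0\cup\dots\cup\Lambda_k$. This gives

$$M_k+s\|y_k\|^2=-(F_ky_k)^T\zeta_k\le\|F_ky_k\|\,\|\zeta_k\|.$$

Suppose that $\|F_ky_k\|^2\le\theta\|y_k\|^2$, and put $\eta=s\|y_k\|^2$. If $\theta\eta=0$, then $M_k=0$. Otherwise, with $x=s/\theta$, we have $\|\zeta_k\|^2\ge x(M_k+\eta)^2/\eta$, and so

$$M_{k+1}\ge(1+2x)M_k+(1+x)\eta+\frac{xM_k^2}{\eta}\ge\big(\sqrt{1+x}+\sqrt x\big)^2M_k.$$

In both cases $M_k\le\psi(s/\theta)M_{k+1}$, where $\psi(x)=(\sqrt{1+x}+\sqrt x)^{-2}$ and $\psi(\infty)=0$.

Let $\mathcal H_k$ be the Euclidean space obtained from $(\mathcal H,M_k)$ by factoring out the null space. Let $T_k:\mathcal H_{k+1}\to\mathcal H_k$ be the map induced by the identity. Let $\theta_{k1}\ge\theta_{k2}\ge\cdots$ be the eigenvalues of $F_k^TF_k$, padded with zeros.

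The inequality $\|F_ky_k\|^2\le\theta_{kj}\|y_k\|^2$ holds on a subspace of $\mathcal H$ of codimension at most $j-1$. By the min–max principle, the singular values of $T_k$ satisfy $\sigma_j(T_k)^2\le\psi(s/\theta_{kj})$. We now combine (3.3), Hölder's inequality for the Schatten norms $\|\cdot\|_{S_p}$ [4], and the arithmetic–geometric mean inequality:

$$\sum_{i\in\mathcal C}\omega_i(U,s)\le\|T_1\cdots T_t\|_F^2\le\prod_{k=1}^t\|T_k\|_{S_{2t}}^2\le\frac1t\sum_{k=1}^t\sum_j\psi(s/\theta_{kj})^t.$$

The substitution $s=\theta\sinh^2u$ gives

$$\int_0^\infty\psi(s/\theta)^t\,ds=\theta\int_0^\infty e^{-2tu}\sinh 2u\,du=\frac{\theta}{2(t^2-1)}.$$

Since $\sum_{k,j}\theta_{kj}\le\operatorname{tr}A_U$, the claim follows. ∎

**Theorem 3.5.** *In the setting of Theorem 3.3, suppose that $m\ge2$ and that $t=\lfloor d/(8\lceil\log m\rceil)\rfloor$ is at least $2$. Then*

$$|S(A)-\mathcal T_d|\le\frac{2}{t^3}\operatorname{tr}A.$$

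*Proof.* Apply Lemma 3.2 with $w_i=\Omega_i$, $h=2t$ and $R+1=\lceil\log m\rceil$. Note that $4t(R+1)\le r$ and $m^{1/(R+1)}\le e$.

The $t$-neighborhoods of the clusters are disjoint. Moreover $4tR+t\le r-1$, so the $t$-neighborhood of a cluster lies in $N_i$ for each node $i$ of that cluster. Lemma 3.4 gives

$$\sum_i\Omega_i\le\frac{e\operatorname{tr}A}{2t(t^2-1)}\le\frac{2\operatorname{tr}A}{t^3},$$

and Lemma 3.1 concludes the proof. ∎

**Remark 3.6.** Theorem 3.5 is optimal up to a factor $O(\log^3m)$. Take the Laplacian of the cycle with $2d+2$ nodes, and give antipodal nodes the same color. For $|k|\ge2$, the $k$-th Fourier coefficient of $f(2-2\cos\theta)$ is $-2/(|k|(k^2-1))$. By (2.1), the error after scaling to unit trace is at least $2/(d+1)^3$.

## 4. A matching lower bound

We first build a matrix $A_0$ in which the diagonal entries of $f(A_0)$ are very sensitive to distant changes. For each node $i$, there is a rank-one downdate, supported far from $i$, that lowers $[f(A_0)]_{ii}$ substantially. We then couple many copies of $A_0$. The probing vectors of node $i$ will see the $i$-th downdate, while the trace sees almost none of the downdates. Finally, we sparsify the coupling so that nodes of the same color become far apart.

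Fix $d\ge2$, $q=2^{11}$ and an integer $L\ge\max\{28d,L_0\}$, where $L_0$ is a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute.

### 4.1. A redundant system that is locally independent

The rows of the matrix $\Phi$ below are highly redundant. Nevertheless, each row has a dual vector of moderate norm relative to all nearby rows.

**Lemma 4.1.** *There are a matrix $\Phi$ with $n_0=e^{O(dL)}$ rows and decompositions*

$$e_i=\Phi\xi_i+z_i,\qquad i=1,\dots,n_0,$$

*with the following properties.*

1. *The rows of $\Phi$ are nonzero and have norm at most $1$, and $e^L81^LI\preceq\Phi^T\Phi\preceq q^LI$. Each row of $\Phi\Phi^T$ has at most $(4q)^L$ nonzero entries.*
2. *We have $\|\xi_i\|\le9^L$. The absolute row and column sums of $[z_1,\dots,z_{n_0}]$ are at most $e^{O(L)}$.*
3. *The vector $z_i$ vanishes at all nodes at distance less than $d$ from $i$ in $\mathcal G(\Phi\Phi^T)$.*

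*Proof.* **The layers.** We use a finite group $\Gamma$ of order $e^{O(dL)}$ with elements $g_a,g_a'$, $1\le a\le q$, in which no nonempty reduced word of length at most $4dL$ equals the identity. It is obtained as in Margulis [10]. Fix $2q$ free generators of a free subgroup of $SL_2(\mathbb Z)$. Words of length at most $4dL$ have entries of size at most $e^{O(dL)}$, so it suffices to reduce modulo a larger integer of size $e^{O(dL)}$.

For $0\le j\le L$, let $\mathcal X_j=\{1,\dots,q\}^{L-j}\times\Gamma$. For $j<L$, a node $x=(a_1,a_2,\dots,\gamma)\in\mathcal X_j$ has two distinct *parents* in $\mathcal X_{j+1}$,

$$\pi x=(a_2,\dots,\gamma g_{a_1}),\qquad\pi'x=(a_2,\dots,\gamma g'_{a_1}).$$

Each of the maps $\pi,\pi'$ is $q$-to-one. Define $\Phi_j:\mathbb R^{\mathcal X_j}\to\mathbb R^{\mathcal X_{j-1}}$ by

$$(\Phi_ju)(x)=\tfrac23u(\pi x)+\tfrac13u(\pi'x).$$

Let $\Phi=\Phi_1\cdots\Phi_L$. Its rows are indexed by $\mathcal X_0$, so $n_0=q^L|\Gamma|$.

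Each $\Phi_j$ is row stochastic and has column sums $q$. The triangle inequality gives $\frac13\sqrt q\,\|u\|\le\|\Phi_ju\|\le\sqrt q\,\|u\|$, and we have $q/9>81e$. A node of $\mathcal X_0$ has at most $2^L$ ancestors in $\mathcal X_L$, each with at most $(2q)^L$ descendants in $\mathcal X_0$. This proves property 1.

**The decompositions.** For $x\in\mathcal X_j$, put $\phi_x=\Phi_1\cdots\Phi_je_x$. If $y$ is a parent of $x$, let $c_{xy}\in\{\frac13,\frac23\}$ be the corresponding weight. Since $\phi_y=\sum_{x'}c_{x'y}\phi_{x'}$, where $x'$ runs over the children of $y$, we have

$$\phi_x=\frac1{c_{xy}}\phi_y-\sum_{x'\ne x}\frac{c_{x'y}}{c_{xy}}\phi_{x'}.\tag{4.1}$$

Start from $e_i=\phi_i$ and apply (4.1) repeatedly, attaching to each term a walk that starts at $i$. The first term of (4.1) extends the walk by an *ascent* $x\to y$. Each other term extends it by a *detour* $x\to y\to x'$.

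If a term has just been created by a detour, we expand it through the parent not used in that detour. Otherwise we expand it through $\pi x$. With this rule no walk ever backtracks. We stop expanding a term when its walk has made either $L$ ascents or $d$ detours.

Terms of the first kind have the form $\phi_y=\Phi e_y$ with $y\in\mathcal X_L$, and their sum defines $\Phi\xi_i$. The terms of the second kind sum to $z_i$.

An ascent multiplies the absolute value of a coefficient by at most $3$. All detours from one term together multiply it by at most $3q$. There are at most $2^{L+d}$ terminal patterns of ascents and detours. Since $6q<2^{14}$ and $L\ge28d$, the absolute values of all final coefficients sum to at most

$$2^{L+d}\,3^L(3q)^d=6^L(6q)^d\le(6\sqrt2)^L\le9^L.$$

Hence $\|\xi_i\|\le9^L$. As $\|\phi_x\|_1\le q^L$, we also get $\|z_i\|_1\le(9q)^L$.

The construction commutes with left multiplication by $\Gamma$ on the last coordinate. Therefore $\sum_i|z_i(x)|$ is constant on each orbit of $\Gamma$ in $\mathcal X_0$. Averaging over an orbit bounds it by $(n_0/|\Gamma|)(9q)^L=(9q^2)^L$. This proves property 2.

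**The distances.** A walk in the layers spells a word. An upward step contributes the generator $g_a$ or $g_a'$ of its edge, and a downward step contributes the inverse. A node has at most one downward edge with a given label, and its two upward edges have different labels. Hence a walk without backtracking spells a reduced word.

Suppose that $z_i(x)\ne0$. Then $x$ is reached from $i$ by a walk with $d$ detours, followed only by downward steps. Its word $w$ is reduced, has length at most $2(L+d)$, and has exactly $d$ maximal runs of positive letters.

An edge of $\mathcal G(\Phi\Phi^T)$ corresponds to $L$ upward steps followed by $L$ downward steps. If $x$ were at distance $k<d$ from $i$, we would obtain a word $w'$ of length $2Lk$, with $k$ runs of positive letters, that equals $w$ in $\Gamma$. The two lengths sum to at most $4dL$, so $w=w'$ in the free group. But free reduction only deletes letters, and this cannot increase the number of positive runs. This contradiction proves property 3. ∎

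### 4.2. Distant downdates

Define

$$A_0=2I+\Phi\Phi^T,\qquad Z_i=\frac{z_iz_i^T}{1+\|\xi_i\|^2},\qquad D_i=f(A_0)-f(A_0-Z_i).$$

**Lemma 4.2.** *For every $i$, we have $A_0-Z_i\succeq I$ and $[D_i]_{ii}\ge L/40$.*

*Proof.* Write $z=z_i=e_i-\Phi\xi$ with $\xi=\xi_i$. The Cauchy–Schwarz inequality gives

$$(z^Tu)^2\le(1+\|\xi\|^2)(\|u\|^2+\|\Phi^Tu\|^2).$$

Thus $Z_i\preceq I+\Phi\Phi^T$, which is the first claim.

Let $G=(sI+A_0)^{-1}$. Property 3 implies $[Z_i]_{ii}=0$. By (2.2) and the Sherman–Morrison formula,

$$[D_i]_{ii}=\int_0^\infty\frac{s\,(e_i^TGz)^2}{1+\|\xi\|^2-z^TGz}\,ds.\tag{4.2}$$

The denominator is positive because $sI+A_0-Z_i$ is positive definite.

Put $\widetilde G=((s+2)I+\Phi^T\Phi)^{-1}$. Then $G\Phi=\Phi\widetilde G$ and $\Phi^TG\Phi=I-(s+2)\widetilde G$. Properties 1 and 2 give

$$|e_i^T\Phi\widetilde G\xi|\le e^{-L},\qquad\xi^T\widetilde G\xi\le e^{-L},\qquad G_{ii}\ge\frac1{s+[A_0]_{ii}}\ge\frac1{s+3}.$$

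For $3\le s\le e^L/4$, it follows that

$$e_i^TGz=G_{ii}-e_i^T\Phi\widetilde G\xi\ge\frac1{2s}-\frac1{4s}=\frac1{4s}.$$

On the same interval, the denominator in (4.2) equals

$$1-G_{ii}+2e_i^T\Phi\widetilde G\xi+(s+2)\,\xi^T\widetilde G\xi\le1+(s+4)e^{-L}\le2.$$

The integrand is therefore at least $1/(32s)$ there. Hence $[D_i]_{ii}\ge(L-\log12)/32\ge L/40$. ∎

### 4.3. Coupling the copies

Put $\beta=q^L+3$, and let $p\ge n_0\beta^2$ be a prime, to be fixed in Section 4.4. Choose distinct lines $\ell_1,\dots,\ell_{n_0}$ through the origin of $\mathbb F_p^2$.

On the space of real functions on $\mathbb F_p^2$, let $E_j$ be the operator that averages over the cosets of $\ell_j$. Let $E_*$ average over the whole plane. Then $E_jE_k=E_*$ for $j\ne k$, and $E_jE_*=E_*$. Consequently the matrices $E_j-E_*$ are mutually orthogonal projectors. Define

$$W=\sum_jZ_j\otimes(E_j-E_*),\qquad\widehat A=A_0\otimes I-W.$$

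These matrices have order $n=n_0p^2$. We partition their indices into the classes

$$\{i\}\times(u+\ell_i),\qquad1\le i\le n_0,\quad u\in\mathbb F_p^2.\tag{4.3}$$

This is not yet a distance-$d$ coloring, but $\mathcal E$ is still defined by (2.1).

**Lemma 4.3.** *We have $I\preceq\widehat A\preceq(\beta-1)I$ and $\operatorname{tr}\widehat A\le3n$. For the partition (4.3),*

$$\mathcal E(f(\widehat A))\ge n\,(L/80-1).$$

*Proof.* On the range of $I\otimes(E_j-E_*)$, the matrix $\widehat A$ acts as $(A_0-Z_j)\otimes I$. On the orthogonal complement of these ranges, it acts as $A_0\otimes I$. This proves the spectral bounds. The trace bound follows from $W\succeq0$ and $[A_0]_{ii}\le3$. It also shows that

$$f(\widehat A)=f(A_0)\otimes I-\sum_jD_j\otimes(E_j-E_*).$$

There are $p^2(p-1)$ ordered pairs $(u,u')$ with $u'-u\in\ell_i\setminus\{0\}$. For each of them, $[E_j-E_*]_{uu'}=\delta_{ij}/p-1/p^2$. Using (2.1), Lemma 4.2 and $\|D_j\|\le\beta^2$, we find

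$$\frac{\mathcal E(f(\widehat A))}{n}=\Big(1-\frac1p\Big)\frac1{n_0}\sum_i[D_i]_{ii}-\frac{p-1}{p^2n_0}\sum_{i,j}[D_j]_{ii}\ge\frac L{80}-\frac{n_0\beta^2}{p}.\qquad∎$$

### 4.4. Sparsification

We now sample the entries of $W$, in the spirit of [1]. We use the matrix Bernstein inequality [13, Theorem 1.4] in the following form. Let $Y_k$ be independent, centered, symmetric random matrices of order $n$, with $\|Y_k\|\le\alpha$ and $\|\sum_k\mathbb EY_k^2\|\le\sigma^2$. Then

$$\mathbb P\Big[\Big\|\sum_kY_k\Big\|\ge\epsilon\Big]\le2n\exp\Big(-\frac{\epsilon^2/2}{\sigma^2+\alpha\epsilon/3}\Big).\tag{4.4}$$

**Proposition 4.4.** *There are a positive definite matrix $A$ of order $n=e^{O(dL)}$ and a distance-$d$ coloring of $\mathcal G(A)$ such that*

$$\tfrac12I\preceq A\preceq\beta I,\qquad\mathcal E(f(A))\ge\frac{L}{300}\operatorname{tr}A.$$

*Proof.* **Parameters.** Absolute values of matrices are taken entrywise. We have

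$$|W|\le H:=\sum_j|Z_j|\otimes(E_j+E_*).$$

By property 2, the row sums of $H$ are bounded by a number $\mu$ with $1\le\mu=e^{O(L)}$, independent of $p$. Set

$$\epsilon=\frac1{3\beta},\qquad\Theta=\frac{3\mu e^L}{\epsilon^2},\qquad\Delta=(4q)^L+\Theta\mu.$$

Then $\Delta=e^{O(L)}$. Let $p$ be the smallest prime that is at least $\max\{n_0\beta^2,\ 18\beta^4\Delta^d\}$. Thus $n=n_0p^2=e^{O(dL)}$.

Keep the diagonal of $W$. Independently for each unordered pair $\{a,a'\}$ of distinct indices, keep the entry $W_{aa'}$ with probability $\min\{1,\Theta|W_{aa'}|\}$, and divide each kept entry by this probability. Call the resulting symmetric matrix $\widetilde W$, and put

$$A=A_0\otimes I-\widetilde W.$$

**The norm of the perturbation.** The matrix $\widetilde W-W$ is a sum to which (4.4) applies, with $\alpha=1/\Theta$ and $\sigma^2=\mu/\Theta$. Therefore

$$\mathbb P\big[\|A-\widehat A\|\ge\epsilon\big]\le2n\exp(-e^L)<\tfrac12,\tag{4.5}$$

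since $\log n=O(L^2)$ and $L\ge L_0$.

**Short paths.** Call a node *bad* if another member of its class (4.3) lies within distance $d$ in $\mathcal G(A)$. Let $J$ be the $0/1$ pattern of $A_0$, including the diagonal, and let

$$M=J\otimes I+\Theta H.$$

Distinct pairs $\{a,a'\}$ are edges of $\mathcal G(A)$ independently, each with probability at most $M_{aa'}$. The diagonal entries of $M$ are at least $1$. Hence the expected number of simple paths of length at most $d$ from $a$ to $a'$ is at most $[M^d]_{aa'}$. It follows that

$$\mathbb P[(i,u)\text{ is bad}]\le\sum_{u'\in u+\ell_i,\ u'\ne u}[M^d]_{(i,u),(i,u')}.\tag{4.6}$$

Expand $M^d$ into products of the factors $J\otimes I$, $\Theta|Z_j|\otimes E_j$ and $\Theta|Z_j|\otimes E_*$. Each product has the form $Y\otimes E$, where $Y$ is entrywise nonnegative and $E$ is $I$, some $E_j$, or $E_*$. There are three cases.

- If $E=I$, the product contributes nothing to (4.6), because $u'\ne u$.
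- If $E=E_i$, then $Y$ begins with $J^k|Z_i|$ for some $k<d$. By property 3, $e_i^TJ^k|Z_i|=0$, so the contribution is again zero.
- In every other case $\sum_{u'\in u+\ell_i}E_{uu'}=1/p$, so the contribution is at most $Y_{ii}/p$.

The matrices $Y$ sum to $(J+2\Theta\sum_j|Z_j|)^d$, whose row sums are at most $\Delta^d$. Each node is thus bad with probability at most $\Delta^d/p$.

By Markov's inequality and (4.5), we can fix an outcome in which $\|A-\widehat A\|\le\epsilon$ and the fraction $\vartheta$ of bad nodes satisfies

$$\vartheta\le\frac{2\Delta^d}{p}\le\frac1{9\beta^4}.$$

**The error.** We now have $\frac12I\preceq A\preceq\beta I$ and $\operatorname{tr}A=\operatorname{tr}\widehat A\le3n$. The resolvent identity gives

$$\|\log A-\log\widehat A\|\le\int_0^\infty\frac{\epsilon}{(s+1/2)^2}\,ds=2\epsilon.$$

Consequently,

$$\|f(A)-f(\widehat A)\|\le\|A-\widehat A\|\,\|\log A\|+\|\widehat A\|\,\|\log A-\log\widehat A\|\le3\beta\epsilon=1.$$

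By Lemma 4.3, the partition (4.3) satisfies $\mathcal E(f(A))\ge n(L/80-3)$.

Give each bad node a new color of its own. The result is a distance-$d$ coloring. To estimate the effect, write each old indicator vector as $v=v'+v''$, where $v''$ is supported on the bad nodes. With $F=f(A)$,

$$|v^TFv-v'^TFv'|\le2\|F\|\,\|v\|\,\|v''\|.$$

Sum over the classes by Cauchy–Schwarz and add the new singleton classes. Since $\|F\|\le\beta^2$, the value of $\mathcal E(F)$ changes by at most $\beta^2n(2\sqrt\vartheta+\vartheta)\le n$. For $L_0\ge1600$ we conclude that

$$\mathcal E(f(A))\ge n\Big(\frac L{80}-4\Big)\ge\frac{nL}{100}\ge\frac{L}{300}\operatorname{tr}A.\qquad∎$$

**Remark 4.5.** The density matrix $\rho=A/\operatorname{tr}A$ satisfies $n\lambda_{\max}(\rho)\le2\beta=e^{O(L)}$. Its probing error is therefore at least a constant multiple of $\log(n\lambda_{\max})$. This is the length of the elementary enclosure

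$$-\log\lambda_{\max}\le S(\rho)\le\log n.$$

On these matrices, probing improves on that enclosure by at most a constant factor.

### 4.5. The greedy coloring

It remains to make the coloring of Proposition 4.4 arise from the greedy algorithm.

**Theorem 4.6.** *There are absolute constants $C_0$ and $L_0$ with the following property. Let $d\ge2$, $L\ge\max\{28d,L_0\}$ and $N\ge e^{C_0dL}$ be integers. Then there is an $N\times N$ density matrix $\rho$ for which the greedy distance-$d$ coloring, with nodes sorted by descending degree, gives*

$$S(\rho)-\mathcal T_d\ge L/400.$$

*This holds however ties are broken.*

*Proof.* Take $A$ and its coloring from Proposition 4.4, and number the colors $1,\dots,m$. For each node $a$ and each color smaller than that of $a$, join $a$ to some node of that color by a new path of length $d$. Then attach new leaves to the old nodes, so that their degrees are at least $3$ and strictly decrease as the color increases. The enlarged graph can be taken to have $O(dn^3)\le e^{C_0dL}$ nodes. Add isolated nodes to reach order $N$.

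Old nodes of the same color remain at distance greater than $d$. Indeed, a simple path between them that uses a new edge must contain a whole new path. That path has length $d$, and its endpoints have different colors.

All new nodes have degree at most $2$. The greedy algorithm therefore visits the old nodes first, in increasing order of color. Each old node sees all smaller colors within distance $d$, but not its own color. By induction, the algorithm reproduces the given coloring on the old nodes.

Let $\mathcal L$ be the Laplacian of the new edges, and put $A_\tau=(A\oplus0)+\tau\mathcal L$. For every $\tau>0$, this matrix is positive semidefinite and its graph is the enlarged graph. As $\tau\to0$, we have $f(A_\tau)\to f(A)\oplus0$. Thus, for each of the finitely many possible greedy colorings,

$$\frac{\mathcal E(f(A_\tau))}{\operatorname{tr}A_\tau}\longrightarrow\frac{\mathcal E(f(A))}{\operatorname{tr}A}\ge\frac L{300}.$$

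Take $\rho=A_\tau/\operatorname{tr}A_\tau$ with $\tau$ small, and use (2.3). ∎

*Proof of Theorem 1.1.* The upper bound is Theorem 3.3, since $m\le n$. For the lower bound, apply Theorem 4.6 with $N=n$ and $L=\lfloor(\log n)/(C_0d)\rfloor$. Its hypotheses hold when $\log n\ge Cd^2$ and $C$ is sufficiently large. ∎

## 5. Conclusions

For $d\ge2$ and $\log n\ge Cd^2$, the worst-case error of distance-$d$ probing for the von Neumann entropy is of order $(\log n)/d$. The greedy coloring already attains this order. For an individual matrix, the number of colors gives an error bound that needs no spectral information. This bound becomes cubic in $d$, up to logarithms, once $d\ge16\lceil\log m\rceil$.

Two questions are not settled here. When $d$ is much larger than $\sqrt{\log n}$, our bounds do not determine the exact dependence of $\operatorname{err}(n,d)$ on $\log n$. Also, the matrices of Section 4 have a large value of $n\lambda_{\max}$, so they do not decide whether (1.1) is sharp when $n\lambda_{\max}$ is bounded.
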